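# The Exact Key Cost of Making a Binary Symmetric Channel Private Against a Noisier Eavesdropper

Claude

*Autonomous unpublished manuscript*

**Abstract.** A uniform binary source is sent over a wiretap channel whose legitimate branch is a binary symmetric channel (BSC). We ask how much common randomness is needed to reproduce that same BSC privately, in the sense of secure strong coordination. When the legitimate receiver is less noisy than the eavesdropper for uniform input, the least rate in the closed achievable region is
$$I(XY;Z)+\frac{\kappa}{1+\kappa}\,H(Y|XZ)$$
under strong secrecy, and $I(XY;Z)$ under weak secrecy. Here $\kappa\in[0,1]$ is an explicit squared correlation coefficient of the channel. The converse rests on a structure theorem: every asymptotically distortion-optimal code for a uniform binary source over a BSC, with one channel use per symbol, splits into an uncoded part and a digital part.

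## I. Introduction

Strong coordination asks two nodes to produce actions that are statistically indistinguishable from i.i.d. samples of a prescribed distribution [1], [2]. The version in which the actions must also be hidden from an eavesdropper is understood for noiseless links [2], [3]. Cervia, Bassi, and Skoglund [4] studied it over a wiretap channel. They gave a separation-based inner bound, and a converse for reliable reconstruction over a more capable channel.

In this paper, the prescribed channel is the legitimate channel itself. Without an eavesdropper there is nothing to do, since uncoded transmission has exactly the right statistics. Whatever common randomness is needed is therefore the cost of privacy alone. For a noiseless channel that is fully observed, the answer is Shannon's one-time pad. What is the answer for a noisy channel that is partly observed?

We settle this question for a uniform source and a BSC, against every finite-alphabet eavesdropper who is noisier than the decoder for uniform input. Under weak secrecy, the cost is $I(XY;Z)$, the leakage of uncoded transmission. Under strong secrecy it can be strictly larger.

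The reason is a single statistic, the number of disagreements between the source and the reconstruction. Scrambling with a key does not change this number, neither node knows it, and the eavesdropper may see something correlated with it. The nodes can cancel the correlation by coding some symbols digitally and measuring the noise on them. However, the number of disagreements must keep its binomial variance. This limits the uncoded fraction to exactly $1/(1+\kappa)$, so that fluctuations of order $\sqrt n$ determine a first-order rate.

Section II fixes notation and collects known tools. Section III presents the model, the results, and their relation to earlier work. Section IV contains the proofs.

## II. Preliminaries

Logarithms are in base 2. Total variation distance and divergence are written $\mathbb V$ and $\mathbb D$. Binary symbols are signs $\pm1$, and $\phi(t)$ is the entropy of a sign with mean $t$. We fix $p\in(0,1/2)$ and set
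$$\rho=1-2p,\qquad \sigma^2=1-\rho^2,\qquad h=\phi(\rho).$$
The vector $x_{\mathcal A}$ is $x^n$ with the coordinates outside $\mathcal A$ set to zero. Norms are Euclidean, or Frobenius for matrices. A *contraction* has singular values at most 1, and a *partial isometry* has singular values in $\{0,1\}$.

For numbers, $a\approx b$ means $a-b=o(n)$, and $a\lesssim b$ means $a\le b+o(n)$. For random vectors or matrices, $A\simeq B$ means $\mathbb E\|A-B\|^2=o(n)$. We say that $A$ is *nearly a function of* $B$ if $A\simeq\mathbb E[A|B]$.

If $A\in\{0,\pm1\}^n$ is nearly a function of $B$, Fano's inequality gives $H(A|B)\approx0$. For signs $A_j$, Pinsker's inequality gives
$$\sum_j I(A_j;B'_j|B_j)\approx0\ \Longrightarrow\ (\mathbb E[A_j|B_j,B'_j])_j\simeq(\mathbb E[A_j|B_j])_j. \tag{1}$$
We also use the standard fact that a change of $\epsilon$ in total variation changes $H(A|B)$ by $O(\epsilon\log(k/\epsilon))$ when $A$ takes $k$ values. The next three lemmas are known.

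**Lemma 1 (Distributions on the cube).** Let $\mu$ be a distribution on $\{\pm1\}^m$, let $\pi$ be uniform, and let $\mu_t$ be the image of $\mu$ under a BSC of correlation $t$.

1. $\mathbb D(\mu_t\|\pi)\le t^2\,\mathbb D(\mu\|\pi)$, see [8].
2. If $H(\mu)=m\phi(u)$, then $H(\mu_t)\ge m\phi(tu)$. Moreover, $\phi(tu)$ is a convex function of $\phi(u)$, so the bound also holds conditionally [9].
3. There is a coupling of $\mu$ and $\pi$ with expected Hamming distance at most $\sqrt{m\,\mathbb D(\mu\|\pi)}$, see [10].

**Lemma 2 (Gaussian observations [11]).** If $A$ is square integrable and $G$ is an independent standard Gaussian vector, then
$$\mathbb E\|A-\mathbb E[A|A+G]\|^2\le (2\ln2)\,I(A;A+G)\le\mathbb E\|A-\mathbb EA\|^2 .$$

**Lemma 3 (Soft covering [2, Sec. VII]).** Given $P_{KB}$, let $K_1,\dots,K_M$ be i.i.d. with law $P_K$. For every $t$,
$$\mathbb E\,\mathbb V\Big(\frac1M\sum_iP_{B|K=K_i},P_B\Big)\le\mathbb P\Big\{\log\frac{P(B|K)}{P(B)}>t\Big\}+\frac12\sqrt{2^t/M}.$$

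## III. System Model and Main Results

### A. System Model

The source $U^n$ is uniform on $\{\pm1\}^n$. The encoder and the decoder share an independent uniform key $C$ of rate $R_0$. The encoder maps $(U^n,C)$ to the input $X^n$ of a discrete memoryless channel $\bar P_{YZ|X}$, whose marginal $\bar P_{Y|X}$ is $\mathrm{BSC}(p)$. The decoder maps $(Y^n,C)$ to $V^n\in\{\pm1\}^n$. The eavesdropper sees only $Z^n$.

Both nodes may randomize privately. The codes we construct for Theorem 1 are deterministic given the key, so that theorem holds under either convention.

**Definition 1 (Secure strong coordination [4]).** A pair $(\bar P_{V|U},R_0)$ is achievable if some sequence of codes satisfies
$$\mathbb V(P_{U^nV^n},\bar P_{UV}^{\otimes n})\to0,\qquad I(U^nV^n;Z^n)\to0 .$$
The region $\mathcal S$ is the closure of the set of achievable pairs. The region $\mathcal S_{\rm w}$ is defined in the same way with the weak secrecy condition $I(U^nV^n;Z^n)=o(n)$.

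As in [4], the closure is taken in both the target and the rate. We study
$$R_{\rm s}=\min\{R_0:(\mathrm{BSC}(p),R_0)\in\mathcal S\}$$
and its counterpart $R_{\rm w}$ for $\mathcal S_{\rm w}$. In single-letter expressions, $X$ is uniform.

**Definition 2.** For every $f:\mathcal Z\to\mathbb R$ with $\mathbb E[f(Z)|X]=0$, there are unique $a,b$ such that
$$\mathbb E[f(Z)|X,Y]=(XY-\rho)(a+bX). \tag{2}$$
These pairs $(a,b)$ form a subspace $\Lambda\subseteq\mathbb R^2$. We let $\kappa$ be the squared length of the projection of $(1,0)$ on $\Lambda$.

Thus $\kappa$ is the largest squared correlation between the noise $XY$ and a variable of the form (2), and $\kappa=0$ if $\Lambda=\{0\}$.

### B. Main Results

*1) The key rate.* The converse assumes that the decoder is less noisy for uniform input (cf. [12]):
$$I(Q;Z)\le I(Q;Y)\quad\text{whenever }Q-X-(Y,Z)\text{ and }X\text{ is uniform}. \tag{3}$$

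**Theorem 1.** If (3) holds, then
$$R_{\rm s}=I(XY;Z)+\frac{\kappa}{1+\kappa}H(Y|XZ),\qquad R_{\rm w}=I(XY;Z).$$
Without (3), the right-hand sides remain upper bounds.

*Proof:* See Sections IV-A and IV-B. ∎

We have $\kappa=0$ if $X-Y-Z$ or $Y-X-Z$ is a Markov chain. The next result shows how fragile this is.

**Corollary 1.** Let $Y=XN$. Let $Z$ be an erasure if a binary flag $F$ equals 1, and $Z=X$ otherwise. Assume that $(N,F)$ is independent of $X$ and that $\varepsilon=\mathbb P\{F=1\}\ge h$. Then $R_{\rm w}=1-\varepsilon+I(N;F)$ and
$$R_{\rm s}=\begin{cases}R_{\rm w}&\text{if }N\text{ and }F\text{ are independent},\\ R_{\rm w}+\frac12H(N|F)&\text{otherwise.}\end{cases}$$

*Proof:* The convexity in Lemma 1(2) gives
$$I(Q;Y)\ge(1-h)I(Q;X)\ge(1-\varepsilon)I(Q;X)=I(Q;Z),$$
so (3) holds. The functions in Definition 2 are the multiples of $F-\varepsilon$. Hence $\kappa=0$ in the independent case and $\kappa=1$ otherwise. ∎

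An arbitrarily weak dependence between the decoder's errors and the eavesdropper's erasures therefore raises the key rate by about $h/2$, although both marginal channels stay fixed.

**Remark 1.** Every $\kappa\in[0,1]$ occurs. Let $Z$ be a sign with $\mathbb E[Z|X,Y]=\epsilon(XY-\rho)(a+bX)$, where $a^2+b^2=1$ and $0<\epsilon\le1/3$. Then $Z$ is independent of $X$, so (3) holds, and $\kappa=a^2$. As $\epsilon\to0$, we have $R_{\rm w}\to0$ but $R_{\rm s}\to ha^2/(1+a^2)$.

**Remark 2.** If $R_{\rm s}>R_{\rm w}$, a gap persists for all targets $\mathrm{BSC}(q)$ with $q>p$ close enough to $p$. Indeed, $\mathcal S$ is closed, while under weak secrecy the rate $R_{\rm w}$ still suffices because the decoder can add private noise.

*2) The structure of optimal codes.* This result does not involve the eavesdropper. Given a function $W_0$ of $(C,X^n)$ that includes $C$, call $W$ a *light extension* of $W_0$ if:

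- $W$ includes $W_0$;
- $W$ is generated from $(C,U^n,X^n)$ using fresh randomness;
- $I(W;U^nX^n|W_0)=o(n)$.

**Theorem 2.** Consider any sequence of codes with $\mathbb E\langle U^n,V^n\rangle\approx\rho n$, that is, with average Hamming distortion tending to $p$. Then
$$H(Y^n|C)\approx n,\qquad H(X^n|U^n,C)\approx0. \tag{4}$$
Along a subsequence, there are a constant $\theta\in[0,1]$, sets $\mathcal A,\mathcal B$, and a vector $d\in\{0,\pm1\}^n$ with zero set $\mathcal B$, where $\mathcal A,\mathcal B,d$ are functions of $(C,X^n)$, such that the following hold with $W_0=(C,X_{\mathcal A^c},d)$.

- **(a)** $\mathbb E|\mathcal A|\approx\mathbb E|\mathcal B|\approx\theta n$ and $H(W_0|C,Y^n)\approx0$.
- **(b)** $H(X_{\mathcal A}|W_0)\approx H(U_{\mathcal B}|W_0)\approx\theta n$.
- **(c)** There are a light extension $W$ and a partial isometry $O=O(W)$, supported on the rows $\mathcal B$ and the columns $\mathcal A$, such that
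$$U_{\mathcal B}\simeq OX^n,\qquad V^n\simeq d+OY^n,\qquad O^{\mathsf T}V^n\simeq Y_{\mathcal A}.$$

*Proof:* See Section IV-C. ∎

In words, the decoder essentially recovers the inputs outside $\mathcal A$ and a quantization $d$ of the source outside $\mathcal B$. The remaining fraction $\theta$ is sent uncoded, up to an isometry.

### C. Comparison with Previous Results

For our target, the inner bound of [4, Thm. 1] requires $I(W_1;U)\le I(W_2;Y)$. Both sides must then equal $1-h$, which forces $V$ to be a function of $W_1$ and $X$ to be a uniform function of $W_2$. The resulting rate is
$$h+I(X;Z)=I(XY;Z)+H(Y|XZ). \tag{5}$$
Theorem 1 replaces the coefficient 1 of $H(Y|XZ)$ by $\kappa/(1+\kappa)\le1/2$, and shows that this is optimal under (3). The converse in [4] does not apply, because the reconstruction is not reliable.

Ramachandran, Oechtering, and Skoglund [5] extend the model to several encoders, and their tight result requires deterministic legitimate links. In our setting their outer bound is satisfied by every $R_0\ge I(X;Z)$. Our converse uses only secrecy in total variation, so the formula for $R_{\rm s}$ holds under their criterion too. The inner bound for the related realism problem in [6] is also based on separation. For secret keys and wiretap messages, weak and strong secrecy give the same capacity [7], in contrast with Theorem 1.

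Several ideas in the proofs are borrowed. The use of channel noise for coordination appears in [13], [14]. Reducing a randomized code by sampling goes back to [15], and optimality of uncoded transmission is studied in [16]. Inequality (13) below, including its reduction to zero correlation, adapts the work of Hadar, Liu, Polyanskiy, and Shayevitz on correlation estimation and the Gap-Hamming problem [17].

In Theorem 2, we compare with an auxiliary receiver as in [18] and reveal a few random coordinates as in [19]. Fourier concentration yields rigidity in non-interactive simulation [20], where the shared samples are i.i.d. Here the encoder chooses the law of $X^n$, so the digital part must be identified first.

## IV. Proofs

### A. Proof of Theorem 1: Achievability

We first give a scheme with unlimited common randomness $K$, and then reduce its rate.

Fix $0<\theta<1/(1+\kappa)$ and $p'\in(p,1/2)$. Take $\eta>0$ so small that, with $\theta'=1-\theta-\eta>0$,
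$$\theta'[1-\phi(1-2p')]+\eta<\theta'(1-h). \tag{6}$$
The target is $\mathrm{BSC}(q)$ with $q=\theta p+\theta'p'+\eta/2\in(p,1/2)$. We can make $q$ arbitrarily close to $p$.

*1) A compensated statistic.* Let $L\in\{1,2,3\}$ have probabilities $(\theta,\theta',\eta)$ and be independent of $(X,Y,Z)$. The projection of $(1,0)$ on $\Lambda^\perp$ is $(1-\kappa,b_0)$, where $b_0^2=\kappa(1-\kappa)$. Define
$$\xi=(XY-\rho)(\alpha_L+b_0X),\qquad\alpha_1=1,\quad\alpha_2=\alpha_3=1-\frac{\kappa}{1-\theta}.$$
Then $\mathbb E[\xi|L,X]=0$, $\mathbb E\alpha_L=1-\kappa$, and
$$\mathbb E\xi^2=\sigma^2\Big(1-\kappa+\frac{\theta\kappa^2}{1-\theta}\Big)\le\sigma^2<4q(1-q).$$
Set $\tau^2=4q(1-q)-\mathbb E\xi^2>0$ and $s(Z)=\mathbb E[X|Z]$.

By (2), $\xi$ is orthogonal to every $f(Z)$ with $\mathbb E[f(Z)|X]=0$. These are exactly the functions of $Z$ orthogonal to $1$ and $s(Z)$. Hence, for some constant $c$,
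$$\mathbb E[\xi|Z]=c\,s(Z). \tag{7}$$

*2) The scheme.* The variable $K$ contains the following independent items:

- a uniform signed permutation matrix $\Gamma$;
- i.i.d. copies $L_j$ of $L$, which define the sets $\mathcal I_k=\{j:L_j=k\}$;
- a uniform sign vector, used as a dither;
- a scalar standard Gaussian $G$;
- a number $\beta$, uniform on $[-n^{-2/5},n^{-2/5}]$.

It also contains the inputs $X_j$ for $j\in\mathcal I_3$, drawn i.i.d. with mean $\beta/\eta$.

The encoder forms $U'=\Gamma U^n$ and sends $X_j=U'_j$ on $\mathcal I_1$. It quantizes $U'$ on $\mathcal I_2$ with a covering code of relative radius $p'$ and rate $1-\phi(1-2p')+o(1)$. Let $D_2$ be the number of quantization errors. By counting Hamming balls, $D_2/n$ concentrates exponentially around $\theta'p'$.

On $\mathcal I_2$, the encoder uses a dithered channel code to send the quantization index, $D_2$, the symbols of $U'$ on $\mathcal I_3$, and $\sum_{j\in\mathcal I_1}X_j$. By (6), the error probability is exponentially small. If the label counts are atypical, a fixed dithered word is sent.

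The decoder sets $V'=Y$ on $\mathcal I_1$ and uses the quantized word on $\mathcal I_2$. On $\mathcal I_3$, it copies $U'$ and flips as many symbols as needed to make the Hamming distance $D$ between $U'$ and $V'$ equal to
$$D^*=\lfloor nq-\Xi/2\rfloor,\qquad\Xi=\sum_j\xi_j+\tau\sqrt n\,G .$$
Its output is $V^n=\Gamma^{-1}V'$.

To see that this is possible, note that the number of errors on $\mathcal I_1$ is the integer
$$D_1=p|\mathcal I_1|-\frac12\sum_{j\in\mathcal I_1}(X_jY_j-\rho).$$
After correct decoding, the decoder knows
$$\sum_j\xi_j-\sum_{j\in\mathcal I_1}(X_jY_j-\rho)=b_0\sum_{j\in\mathcal I_1}(Y_j-\rho X_j)+\sum_{j\notin\mathcal I_1}\xi_j .$$
It therefore knows the required number of flips $D^*-D_1-D_2$, which concentrates around $\eta n/2$. If this number is out of range, it flips nothing. Thus $\mathbb P\{D\ne D^*\}$ is exponentially small.

*3) Coordination and secrecy.* Given $\beta$, the tuples $(L_j,X_j,Y_j,Z_j)$ are i.i.d. Their density with respect to the law in step 1 is $1+\beta\tilde X$, where $\tilde X=X\mathbf 1\{L=3\}/\eta$. Under the law in step 1, $\mathbb E[\tilde X|Z]=s(Z)$ and $\mathbb E[\xi\tilde X]=0$. With $\gamma=\mathbb Es(Z)^2$, equation (7) gives
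$$\mathbb E_\beta[\xi|Z]=c\,s(Z)+\beta u(Z)+O(\beta^2),\qquad\mathbb Eu(Z)=-c\gamma,$$
where $u(Z)=\mathbb E[\xi\tilde X|Z]-c\,s(Z)^2$.

Except with probability $O(1/n)$, the type of $Z^n$ is within $O(n^{-2/5})$ of $\bar P_Z$. Fix such a sequence and put $\Sigma=\sum_js(Z_j)$. Given $(\beta,Z^n)$, the $\xi_j$ are independent and bounded. Their sum has mean $c(\Sigma-n\gamma\beta)+O(n^{1/5})$ and variance $n(\mathbb E\xi^2-c^2\gamma)+O(n^{3/5})$.

A sum of independent, uniformly bounded variables is within Wasserstein-1 distance $O(1)$ of the normal law with the same mean and variance [21, Ch. 4]. Adding $\tau\sqrt nG$ turns a Wasserstein distance $w$ into a total variation distance $O(w/\sqrt n)$. So the law of $\Xi$ given $(\beta,Z^n)$ is within $O(n^{-1/5})$, in total variation, of
$$\mathcal N\big(c(\Sigma-n\gamma\beta),\ n[4q(1-q)-c^2\gamma]\big). \tag{8}$$

Suppose $\gamma>0$. On its interval, the posterior density of $\beta$ is proportional to
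$$\prod_j(1+\beta s(Z_j))=\exp\big(\beta\Sigma-n\gamma\beta^2/2+O(n^{-1/5})\big).$$
The variable $\Sigma/(n\gamma)-\beta$ has mean zero and variance $O(1/n)$. Hence, except with probability $O(n^{-1/20})$, the centre $\Sigma/(n\gamma)$ lies in the interval at distance at least $n^{-9/20}$ from its ends. In that case the posterior law of $\Sigma-n\gamma\beta$ is within $O(n^{-1/5})$ of $\mathcal N(0,n\gamma)$. Averaging (8) over it gives
$$\mathbb V\big(P_{\Xi Z^n},\ \mathcal N(0,4nq(1-q))\times P_{Z^n}\big)=O(n^{-1/20}).$$
If $\gamma=0$, then $s\equiv0$ and this follows from (8) directly.

Since $D$ takes $n+1$ values, $I(D;Z^n)=O(n^{-1/20}\log n)$. The local de Moivre–Laplace theorem gives $\mathbb V(P_D,\mathrm{Bin}(n,q))\to0$.

The matrix $\Gamma$ is independent of $(U',V',Z^n)$. So, given $(D,Z^n)$, the pair $(U^n,V^n)$ is uniform among all pairs at distance $D$. Writing $\bar P_q$ for the target law, we conclude that
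$$\mathbb V(P_{U^nV^n},\bar P_q^{\otimes n})\to0,\qquad I(U^nV^n;Z^n)=I(D;Z^n)\to0. \tag{9}$$

*4) Reducing the common randomness.* Given $K$, the source determines $X^n$, and $V^n$ determines $Y_{\mathcal I_1}$. Hence
$$P(U^n,V^n,Z^n|K)\le2^{-n}\prod_{j\in\mathcal I_1}\bar P(Y_j,Z_j|X_j)\prod_{j\notin\mathcal I_1}\bar P(Z_j|X_j).$$
For any $\epsilon>0$, except with probability at most $2^{-n\epsilon}$,
$$P(U^n,V^n,Z^n)\ge2^{-n\epsilon}\bar P_q^{\otimes n}(U^n,V^n)\,\bar P_Z^{\otimes n}(Z^n).$$
By Hoeffding's inequality and the concentration of $D/n$, the information density between $K$ and $(U^n,V^n,Z^n)$ exceeds $n(R+2\epsilon)$ only with exponentially small probability, where
$$R=\phi(1-2q)+\theta[I(XY;Z)-h]+(1-\theta)I(X;Z).$$

For $R_0>R$, Lemma 3 now provides $2^{nR_0}$ values of $K$ whose uniform mixture is exponentially close to $P_{U^nV^nZ^n}$. Let the key select one of them. By continuity of entropy, both limits in (9) are preserved. Letting $q\to p$ and $\theta\to1/(1+\kappa)$, and using (5), gives the upper bound on $R_{\rm s}$.

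For weak secrecy, take $X^n=\Gamma U^n$ and $V^n=\Gamma^{-1}Y^n$. Coordination is exact, and the leakage is $I(D;Z^n)\le\log(n+1)$. Step 4 with $\theta=1$ and $q=p$ gives $R_{\rm w}\le I(XY;Z)$. ∎

### B. Proof of Theorem 1: Converse

Let $(\mathrm{BSC}(p),R_0)$ belong to $\mathcal S_{\rm w}$ or to $\mathcal S$. A diagonal argument gives codes of growing length with $H(C)\lesssim nR_0$, vanishing coordination error for targets that tend to $\mathrm{BSC}(p)$, and leakage $o(n)$ or $o(1)$, respectively. Let $\rho_n\to\rho$ be the target correlations. Theorem 2 applies, and we use its notation.

*1) The key rate for a given uncoded fraction.* Let $\Delta(P_X)=I(X;Y)-I(X;Z)$, evaluated at input law $P_X$. Its concave envelope $\hat\Delta$ is continuous, and (3) says that $\hat\Delta=\Delta$ at the uniform law. With $Q_j=(C,Y^{j-1},Z_{j+1}^n)$, the Csiszár sum identity [22] gives
$$I(X^n;Y^n|C)-I(X^n;Z^n|C)=\sum_j\mathbb E\Delta(P_{X_j|Q_j})\le n\hat\Delta\Big(\frac1n\sum_jP_{X_j}\Big).$$
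By (4), the average input law tends to uniform and $I(X^n;Y^n|C)\approx n(1-h)$. Thus $I(X^n;Z^n|C)\gtrsim nI(X;Z)$. Now
$$\begin{aligned}
nR_0&\gtrsim I(U^nV^n;C|Z^n)\\
&\overset{(i)}\approx nh+I(U^n;Z^n|C)-H(V^n|U^nZ^nC)\\
&\overset{(ii)}\gtrsim nh+I(X^n;Z^n|C)-H(V^n|X^nZ^nC)\\
&\overset{(iii)}\gtrsim nh+nI(X;Z)-H(Y_{\mathcal A}|X^nZ^nC)\\
&\overset{(iv)}\approx n\big[I(XY;Z)+(1-\theta)H(Y|XZ)\big].
\end{aligned} \tag{10}$$
The steps are justified as follows.

- $(i)$ uses weak secrecy and $H(U^nV^n)\approx n(1+h)$.
- $(ii)$ uses $H(X^n|U^n,C)\approx0$.
- $(iii)$ uses $H(V^n|X^n,Y_{\mathcal A},C)\approx0$. This follows from (c) and Fano's inequality, since $W$ is independent of $(Y^n,V^n)$ given $(C,X^n)$.
- $(iv)$ uses (5) and memorylessness. The signs $X_j$, $j\in\mathcal A$, are balanced on average by (b).

Since $\theta\le1$, this proves the converse for $R_{\rm w}$. It remains to show that strong secrecy forces $\theta\le1/(1+\kappa)$. We may assume $\kappa>0$.

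*2) The uncoded noise enters the distortion.* Put $e_j=X_jY_j-\rho$. These variables are i.i.d. and independent of $(C,U^n,X^n)$. Choose $f$ in (2) with $a^2+b^2=1$ and $a^2=\kappa$. Define
$$S_1=\frac{\langle U^n,V^n\rangle-n\rho_n}{\sigma\sqrt n},\qquad S_2=\frac{\sum_je_j(a+bX_j)}{\sigma\sqrt n},\qquad S_3=\frac{\sum_{j\in\mathcal A}e_j}{\sigma\sqrt n}.$$
We have the identity
$$\begin{aligned}\langle U^n,V^n\rangle-\langle X^n,Y_{\mathcal A}\rangle={}&\langle U^n,d\rangle+\langle U^n,V_{\mathcal B^c}-d\rangle\\&+\langle U_{\mathcal B}-OX^n,V^n\rangle+\langle X^n,O^{\mathsf T}V^n-Y_{\mathcal A}\rangle.\end{aligned}$$
Each of the last three terms has the form $\langle A_k,B_k\rangle$, where $A_k$ is a function of $(W,U^n,X^n)$ and $B_k$ is a function of $(W,Y^n,V^n)$. By (c), $\mathbb E\|A_k\|^2\,\mathbb E\|B_k\|^2=o(n^2)$. So we can choose numbers $t_k>0$, depending on $n$, with
$$t_k^{-2}\,\mathbb E\|A_k\|^2=o(n),\qquad t_k^2\,\mathbb E\|B_k\|^2=o(n).$$

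Let $W'$ consist of $W$, the integer $\langle U^n,d\rangle$, and the three vectors $A_k+t_kG_k$, where the $G_k$ are fresh standard Gaussian vectors. By Lemma 2, $W'$ is a light extension. Replacing $A_k$ by $A_k+t_kG_k$ changes the inner product by $o(n)$ in mean square. Hence there are functions $F_n$ with
$$S_1-S_3-F_n(W',Y^n,V^n)\to0\quad\text{in }L^2. \tag{11}$$

*3) The decoder cannot estimate the uncoded noise.* We claim that
$$\mathbb E[S_3|W',Y^n,V^n]\to0\quad\text{in }L^2. \tag{12}$$
Fix $W'$, and let $\mu$ be the conditional law of the inputs on $\mathcal A$. For $\delta>0$, a BSC of correlation $\rho+\delta$ can be realized by copying each input with probability $\rho$ and sending the others through a BSC of correlation $\delta/(1-\rho)$.

Reveal the copied positions and their values, and apply Lemma 1(1) to the remaining inputs. Data processing and the chain rule give
$$\mathbb D(\mu_{\rho+\delta}\|\mu_\rho)\le\frac{\delta^2}{(1-\rho)^2}\,\mathbb D(\mu\|\pi). \tag{13}$$
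The score of the family $\mu_t$ at $t=\rho$ is $\sigma^{-2}\,\mathbb E[\sum_{j\in\mathcal A}e_j|W',Y_{\mathcal A}]$. Dividing (13) by $\delta^2$, letting $\delta\to0$, and averaging over $W'$ yields
$$\mathbb E\Big[\Big(\mathbb E\Big[\sum_{j\in\mathcal A}e_j\Big|W',Y_{\mathcal A}\Big]\Big)^2\Big]\le2(1+\rho)^2\big[\mathbb E|\mathcal A|-H(X_{\mathcal A}|W')\big].$$
The right-hand side is $o(n)$ by (b) and lightness. Given $(W',Y_{\mathcal A})$, the pair $(Y_{\mathcal A^c},V^n)$ is independent of $X_{\mathcal A}$. This proves (12).

*4) The variance constraint.* By coordination, $S_1$ tends in law to a standard Gaussian. The variables $S_2,S_3$ have bounded fourth moments. The input signs are balanced on average, both overall and on $\mathcal A$, so
$$\mathbb ES_2^2\to1,\qquad\mathbb ES_3^2\to\theta,\qquad\mathbb ES_2S_3\to a\theta .$$
Pass to a subsequence along which $(S_1,S_2,S_3)$ tends in law to $(\bar S_1,\bar S_2,\bar S_3)$. These three moments pass to the limit. Let $\psi$ be bounded and Lipschitz.

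By (11) and (12), $\mathbb E[\psi(S_1-S_3)S_3]\to0$. Therefore $\mathbb E[\bar S_3|\bar S_1-\bar S_3]=0$, which gives $\mathbb E\bar S_1\bar S_3=\theta$.

The statistic $S_Z=\sum_jf(Z_j)/(\sigma\sqrt n)$ has mean zero and bounded variance, because $\mathbb E[f(Z)|X]=0$. Its conditional mean given $(U^n,X^n,Y^n,V^n)$ is $S_2$. Strong secrecy implies $\mathbb V(P_{U^nV^nZ^n},P_{U^nV^n}P_{Z^n})\to0$, so
$$\mathbb E[\psi(S_1)S_2]=\mathbb E[\psi(S_1)S_Z]\to0 .$$
Hence $\bar S_1$ and $\bar S_2$ are orthonormal. Bessel's inequality for $\bar S_3$ reads
$$\theta\ge\theta^2+\kappa\theta^2 .$$
Thus $\theta\le1/(1+\kappa)$, and (10) completes the proof. ∎

### C. Proof of Theorem 2

In this subsection, $U,X,Y,V$ denote whole blocks. All entropies and conditional expectations are also conditioned on $C$, and all functions may depend on $C$.

*1) Tightness of data processing.* We have $U-X-Y-V$ and $H(U|V)\le n\phi(\mathbb E\langle U,V\rangle/n)\approx nh$. Since $I(X;Y)\le n(1-h)$,
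$$I(U;V)\approx I(U;Y)\approx I(X;V)\approx I(X;Y)\approx n(1-h). \tag{14}$$
In particular, $H(Y)\approx n$ and $H(Y|U)\approx nh$. Lemma 1(2) then gives $H(X|U)\approx0$, which proves (4).

*2) A dichotomy.* The following lemma will be applied to the chain in both directions.

**Lemma 4.** Let $X,Y,V$ be any random sign vectors such that
$$H(Y|X)\approx nh,\quad\mathbb E\langle X,Y\rangle\approx\rho n,\quad I(X;V|Y)\approx0,\quad I(X;Y|V)\approx0 .$$
Then $H(X|Y)+H(Y|V)\lesssim nh$.

Suppose that this holds with $\approx$. Let $\hat X=\mathbb E[X|Y,V]$, let $d_j=\operatorname{sgn}(\hat X_j)\mathbf 1\{|\hat X_j|>(1+\rho)/2\}$, and let $\mathcal E$ be the zero set of $d$. Then
$$\hat X\simeq d+\rho Y_{\mathcal E},\qquad H(X|Y)\approx h\,\mathbb E|\mathcal E|.$$
Moreover, $d$ is nearly a function of $(X,Y_{\mathcal J})$, where $\mathcal J$ is an independent uniform subset of some fixed size $k=o(n)$.

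*Proof:* Order the coordinates uniformly at random and condition on the order. Put $Q_j=(Y_{<j},X_{>j})$ and
$$m_j=\mathbb E[X_j|Q_j],\qquad\ell_j=\mathbb E[X_j|Y,V,X_{>j}],\qquad\nu_j=\mathbb E[Y_j|V,Q_j].$$
The first two hypotheses give
$$\sum_j\mathbb E\,\mathbb D\big(P_{Y_j|X,Y_{<j}}\,\big\|\,\bar P_{Y|X}(\cdot|X_j)\big)\approx0. \tag{15}$$
Thus, on average over $j$ and $Q_j$, the conditional law of $(X_j,Y_j)$ is within $o(1)$ of that of a sign of mean $m_j$ and its $\mathrm{BSC}(p)$ output. The Csiszár sum identity and (15) also give
$$\sum_jI(X_j;Y_{>j}|Y_j,Q_j)=\sum_jI(X_{<j};Y_j|X_j,Q_j)\approx0 .$$
Together with $I(X;V|Y)\approx0$ and (1), this yields
$$(\ell_j)_j\simeq\Big(\frac{m_j+\rho Y_j}{1+\rho m_jY_j}\Big)_j,\qquad H(X|Y)\approx\sum_j\mathbb E[h+\phi(m_j)-\phi(\rho m_j)]. \tag{16}$$
Expanding $I(X;Y|V)\approx0$ by the chain rule in each of its two arguments gives
$$(\ell_j)_j\simeq(\mathbb E[X_j|V,X_{>j}])_j,\qquad(\nu_j)_j\simeq(\mathbb E[Y_j|V,Y_{<j}])_j, \tag{17}$$
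and $H(Y|V)\approx\sum_j\mathbb E\phi(\nu_j)$.

The fraction in (16) is affine in the sign $Y_j$, with slope at least $\rho(1-m_j^2)$. By (17), its expected conditional variances given $(V,Q_j)$ sum to $o(n)$. Therefore
$$\sum_j\mathbb E\big[(1-m_j^2)^2(Y_j-\nu_j)^2\big]\approx0 .$$

Take $j$ uniform, and let $(m,\ell,\nu,y)$ be any subsequential limit in law of $(m_j,\ell_j,\nu_j,Y_j)$. We have shown that
$$\ell=\frac{m+\rho y}{1+\rho my},\qquad\mathbb E[\nu|m]=\rho m,\qquad\nu=y\ \text{ on }\{|m|<1\}.$$
Along this subsequence, $[H(X|Y)+H(Y|V)]/n-h$ tends to
$$\mathbb E\big[(\phi(m)-\phi(\rho m))\mathbf 1\{|m|<1\}\big]+\mathbb E\big[(\phi(\nu)-\phi(\rho m))\mathbf 1\{|m|=1\}\big].$$
The first term is nonpositive pointwise, and the second is nonpositive by Jensen's inequality. This proves the first claim.

In the case of equality, almost surely either $(m,\ell,\nu)=(0,\rho y,y)$, or $|m|=1$ and $(\ell,\nu)=(m,\rho m)$. In both cases $\ell=\rho/\nu$, and this map on $\{\pm\rho,\pm1\}$ extends continuously to $[-1,1]$. By (17), $(\ell_j)_j$ is therefore nearly a function of $(Y,V)$ and the order. Its conditional mean given these is $\hat X$, so $(\ell_j)_j\simeq\hat X$. It follows that $d\simeq(m_j)_j$, and both displayed conclusions follow from (16).

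Finally, let $\epsilon_j(s)$ be the minimum mean squared error in estimating $d_j$ from $X$ and the values of $Y$ on a uniform $s$-subset of the other coordinates. It is nonincreasing in $s$. The rank of $j$ in the order is uniform, so for every $k\ge1$,
$$\frac kn\sum_j\epsilon_j(k-1)\le\sum_j\mathbb E(d_j-m_j)^2=o(n).$$
Let $k/n\to0$ slowly enough that $\sum_j\epsilon_j(k-1)=o(n)$. A uniform $k$-subset contains a uniform $(k-1)$-subset of the coordinates other than $j$, which proves the last claim. ∎

*3) The digital part.* By (14), Lemma 4 applies to $(X,Y,V)$ and to $(V,U,X)$. Thus
$$H(X|Y)+H(Y|V)\lesssim nh,\qquad H(V|U)+H(U|X)\lesssim nh.$$
On the other hand,
$$H(U|X)+H(X|Y)\ge H(U|Y)\approx nh,\qquad H(Y|V)+H(V|U)\ge H(Y|U)\approx nh.$$
All four inequalities are therefore tight. Along a subsequence, for some $\theta\in[0,1]$,
$$H(X|Y)\approx H(V|U)\approx\theta nh,\qquad H(U|X)\approx(1-\theta)nh. \tag{18}$$

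Let $d$ and $\mathcal B$ be the vector and the zero set given by the lemma for $(V,U,X)$. They are functions of $X$, because $\mathbb E[V|U,X]=\mathbb E[V|X]$. We obtain $\mathbb E|\mathcal B|\approx\theta n$ and
$$\mathbb E[V|U,X]\simeq d+\rho U_{\mathcal B}. \tag{19}$$
Also, $H(d|Y)\le H(d|V)\le k+H(d|V,U_{\mathcal J})\approx0$.

Let $d'$ be the vector given by the lemma for $(X,Y,V)$. It is a function of $Y$. Given $X$, the coordinates of $Y$ are independent, so we may expand $d'$ in the orthogonal products of the variables $Y_j-\rho X_j$. A nonempty index set lies in $\mathcal J$ with probability at most $k/n$. Hence
$$\mathbb E\big\|\mathbb E[d'|X,Y_{\mathcal J}]-\mathbb E[d'|X]\big\|^2\le k,$$
and $d'$ is nearly a function of $X$.

Round $\mathbb E[d'|X]$ coordinatewise to $\{0,\pm1\}$, and let $\mathcal A$ be the zero set of the result. Then $\mathbb E|\mathcal A|\approx\theta n$. Since $\mathbb E\langle X,d'\rangle=\mathbb E\langle\hat X,d'\rangle\approx\mathbb E\|d'\|^2$, we have $X_{\mathcal A^c}\simeq d'$. So $H(X_{\mathcal A^c}|Y)\approx0$, and (a) is proved.

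*4) Uniformity of the remaining symbols.* Let $W$ include $W_0$ and be generated from $(C,U,X)$ with fresh randomness. Put $\delta(W)=\mathbb E|\mathcal A|-H(X_{\mathcal A}|W)$. If $T$ is the output of a BSC of correlation $t$ with input $X$, then
$$H(X|T,W)=H(X_{\mathcal A}|W)+\phi(t)\,\mathbb E|\mathcal A|-H(T_{\mathcal A}|W).$$
Lemma 1(1) therefore gives
$$(1-t^2)\,\delta(W)\le\phi(t)\,\mathbb E|\mathcal A|-H(X|T,W)\le\delta(W). \tag{20}$$
Taking $T=Y$ and $W=W_0$, we get $\delta(W_0)\approx0$ from (a) and (18).

Next, (19) and $\mathbb E\langle U,V\rangle\approx\rho n$ imply
$$\mathbb E\langle U_{\mathcal B},V\rangle\approx\rho\theta n,\quad\mathbb E\langle d,V\rangle\approx(1-\theta)n,\quad\mathbb E\langle U,d\rangle\approx\rho(1-\theta)n. \tag{21}$$
The last relation and the concavity of $\phi$ give $H(U_{\mathcal B^c}|W_0)\lesssim(1-\theta)nh$. By (4) and (18),
$$H(U|W_0)\approx H(X|W_0)+H(U|X)\approx\theta n+(1-\theta)nh .$$
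Thus $H(U_{\mathcal B}|W_0)\approx\theta n$, which proves (b).

Statement (b) remains true for every light extension $W$. By Lemma 1(3), given $W$, the vector $X_{\mathcal A}$ can be coupled to uniform signs on $\mathcal A$ with $o(n)$ expected disagreements. So for any contraction $P=P(W)$ with columns $P_j$,
$$\mathbb E[PX_{\mathcal A}|W]\simeq0,\qquad\mathbb E\|PX_{\mathcal A}\|^2\approx\mathbb E\sum_{j\in\mathcal A}\|P_j\|^2. \tag{22}$$
The same holds for $U_{\mathcal B}$, with $\mathcal B$ in place of $\mathcal A$.

*5) The decoder is linear in the noise.* Let $r=\sqrt\rho$, and split the channel into two BSCs $X\to T\to Y$, each of correlation $r$. Let $g$ be the multilinear extension of $y\mapsto\mathbb E[V|Y=y]$. Then $\mathbb E[V|U,X]=g(\rho X)$ and $\mathbb E[V|U,X,T]=g(rT)$.

Put $\hat U=\mathbb E[U_{\mathcal B}|T,W_0]$. Since $I(U;T|W_0)\le I(X;T|W_0)\le(1-\phi(r))\,\mathbb E|\mathcal A|$, statement (b) gives
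$$\mathbb E\sum_{i\in\mathcal B}\phi(\hat U_i)\ge H(U_{\mathcal B}|T,W_0)\gtrsim\theta n\,\phi(r).$$
The function $t\mapsto\phi(\sqrt t)$ is concave and strictly decreasing, so $\mathbb E\|\hat U\|^2\lesssim\rho\theta n$. Using (21),
$$\mathbb E\|g(rT)\|^2\ge2\,\mathbb E\langle g(rT),\hat U+d\rangle-\mathbb E\|\hat U+d\|^2\gtrsim(1-\theta+\rho\theta)n. \tag{23}$$

Expand $g$ around $\rho X$, and define the weight of degree $k$ by
$$w_k=\sigma^{2k}\sum_{|\mathcal I|=k}\mathbb E\|\partial_{\mathcal I}g(\rho X)\|^2 .$$
Given $X$, each of $Y-\rho X$ and $rT-\rho X$ has independent centred entries. Their variances are $\sigma^2$ and $\lambda\sigma^2$, respectively, where $\lambda=\rho/(1+\rho)$. Hence
$$\sum_kw_k=\mathbb E\|g(Y)\|^2\le n,\qquad\sum_k\lambda^kw_k=\mathbb E\|g(rT)\|^2 .$$
By (19), $w_0\approx(1-\sigma^2\theta)n$. With (23), this gives
$$\sum_{k\ge1}w_k\lesssim\sigma^2\theta n\lesssim\sum_{k\ge1}\lambda^{k-1}w_k .$$
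Therefore $w_1\approx\sigma^2\theta n$ and $\sum_{k\ge2}w_k\approx0$. In particular, $\mathbb E\|g(Y)\|^2\approx n$, so $V\simeq g(Y)$.

Let $M=\nabla g(\rho X)$ be the Jacobian matrix. We have shown that $\mathbb E\|M\|^2\approx\theta n$ and
$$V\simeq g(\rho X)+M(Y-\rho X),\qquad g(rT)\simeq g(\rho X)+M(rT-\rho X). \tag{24}$$
Moreover,
$$\mathbb E\|\nabla g(rT)-M\|^2=\sigma^{-2}\sum_{k\ge2}k\lambda^{k-1}w_k\approx0. \tag{25}$$

*6) From a local linear map to an isometry.* The matrix $M$ still depends on $X$. The next lemma removes this dependence.

**Lemma 5.** Let $W$ be a light extension. Let $A$ be a square-integrable function of $(W,X)$ that is nearly a function of $(W,T)$. With $G$ a fresh standard Gaussian array, $W'=(W,A+G)$ is a light extension, and $A$ is nearly a function of $W'$.

*Proof:* The upper bound in Lemma 2 gives $I(W';X|T,W)\approx0$. Applying (20) to $W$ and then to $W'$ yields $\delta(W')\approx0$. Hence
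$$I(W';U,X|W)=I(W';X|W)\le\delta(W')\approx0 .$$
The lower bound in Lemma 2 now gives $A\simeq\mathbb E[A|W']$. ∎

By (25) and Lemma 5, there is a light extension $W$ such that $\bar M=\mathbb E[M|W]\simeq M$.

Let $B$ be any square-integrable matrix that is a function of $W$ and satisfies $B\simeq M$. Given $(W,X)$, the noise vectors in (24) still have independent centred entries. So (24) holds with $B$ in place of $M$, and
$$g(\rho X)-\rho BX\simeq g(rT)-rBT .$$
Apply Lemma 5 to the left-hand side and use (19). After enlarging $W$, we obtain
$$U_{\mathcal B}\simeq B^\circ X_{\mathcal A}+v(W) \tag{26}$$
for some vector $v(W)$ supported on $\mathcal B$. Here $B^\circ$ is $B$ with the entries outside $\mathcal B\times\mathcal A$ set to zero.

First take $B=\bar M$. Let $s_i^2$, $1\le i\le|\mathcal B|$, be the eigenvalues of $B^\circ B^{\circ\mathsf T}$ on $\mathbb R^{\mathcal B}$, with $s_i\ge0$. For $P=(I+B^\circ B^{\circ\mathsf T})^{-1/2}$, both $P$ and $PB^\circ$ are contractions. Multiply (26) by $P$ and apply (22). Comparing conditional means gives $Pv\simeq0$, and comparing squared norms then gives
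$$\mathbb E\sum_i\frac1{1+s_i^2}\approx\mathbb E\sum_i\frac{s_i^2}{1+s_i^2}.$$
The two sides add up to $\mathbb E|\mathcal B|\approx\theta n$. Since $2s^2/(1+s^2)\le s$, it follows that $\mathbb E\sum_is_i\gtrsim\theta n$.

Let $O$ be obtained from $B^\circ$ by replacing each nonzero singular value with 1. Then
$$\mathbb E\|\bar M-O\|^2\le\mathbb E\|M\|^2-2\,\mathbb E\sum_is_i+\mathbb E|\mathcal B|\lesssim0,$$
so $O\simeq M$.

Now take $B=O$ in (26). Since $O$ is a contraction, (22) gives $v\simeq0$, and so $U_{\mathcal B}\simeq OX$. By (19) and (24),
$$V\simeq d+\rho OX+O(Y-\rho X)=d+OY .$$
Finally, $O^{\mathsf T}V\simeq O^{\mathsf T}OY$. As $OY\simeq V_{\mathcal B}$,
$$\mathbb E\|Y_{\mathcal A}-O^{\mathsf T}OY\|^2=\mathbb E|\mathcal A|-\mathbb E\|OY\|^2\approx\mathbb E|\mathcal A|-\mathbb E|\mathcal B|\approx0 .$$
This proves (c). ∎

## References

[1] P. Cuff, H. Permuter, and T. Cover, "Coordination capacity," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

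[2] P. Cuff, "Distributed channel synthesis," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

[3] S. Satpathy and P. Cuff, "Secure cascade channel synthesis," *IEEE Trans. Inf. Theory*, vol. 62, 2016.

[4] G. Cervia, G. Bassi, and M. Skoglund, "Secure strong coordination," arXiv:2009.01572, 2020.

[5] V. Ramachandran, T. J. Oechtering, and M. Skoglund, "Multi-terminal strong coordination subject to secrecy constraints," arXiv:2411.14123, 2024.

[6] G. Åhlgren and O. Günlü, "Secure rate-distortion-perception: A randomized distributed function computation (RDFC) approach for realism," arXiv:2604.20245, 2026.

[7] U. Maurer and S. Wolf, "Information-theoretic key agreement: From weak to strong secrecy for free," in *Proc. EUROCRYPT*, 2000.

[8] R. Ahlswede and P. Gács, "Spreading of sets in product spaces and hypercontraction of the Markov operator," *Ann. Probab.*, vol. 4, 1976.

[9] A. D. Wyner and J. Ziv, "A theorem on the entropy of certain binary sequences and applications: Part I," *IEEE Trans. Inf. Theory*, vol. 19, 1973.

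[10] K. Marton, "A simple proof of the blowing-up lemma," *IEEE Trans. Inf. Theory*, vol. 32, 1986.

[11] D. Guo, S. Shamai, and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[12] C. Nair, "Capacity regions of two new classes of two-receiver broadcast channels," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

[13] F. Haddadpour, M. H. Yassaee, S. Beigi, A. Gohari, and M. R. Aref, "Simulation of a channel with another channel," *IEEE Trans. Inf. Theory*, vol. 63, 2017.

[14] S. A. Obead, B. N. Vellambi, and J. Kliewer, "Strong coordination over noisy channels," arXiv:1808.05475, 2018.

[15] R. Ahlswede, "Elimination of correlation in random codes for arbitrarily varying channels," *Z. Wahrsch. Verw. Gebiete*, vol. 44, 1978.

[16] M. Gastpar, B. Rimoldi, and M. Vetterli, "To code, or not to code: Lossy source-channel communication revisited," *IEEE Trans. Inf. Theory*, vol. 49, 2003.

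[17] U. Hadar, J. Liu, Y. Polyanskiy, and O. Shayevitz, "Communication complexity of estimating correlations," arXiv:1901.09100, 2019.

[18] Y. Kochman, O. Ordentlich, and Y. Polyanskiy, "A lower bound on the expected distortion of joint source-channel coding," *IEEE Trans. Inf. Theory*, vol. 66, 2020.

[19] A. Montanari, "Estimating random variables from random sparse observations," *Eur. Trans. Telecommun.*, vol. 19, 2008.

[20] H. Amini Khorasgani, H. K. Maji, and H. H. Nguyen, "Secure non-interactive simulation: Feasibility and rate," in *Proc. EUROCRYPT*, 2022.

[21] L. H. Y. Chen, L. Goldstein, and Q.-M. Shao, *Normal Approximation by Stein's Method*. Springer, 2011.

[22] A. El Gamal and Y.-H. Kim, *Network Information Theory*. Cambridge University Press, 2011.
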